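# When concave programming finds the sparsest separating hyperplane

Claude

*Autonomous unpublished manuscript*

**Abstract** A standard heuristic for finding a separating hyperplane with the fewest features replaces the zero-norm by a separable concave penalty $f$ and applies the Frank-Wolfe algorithm with unitary stepsize. The algorithm is known to stop at a stationary point. We determine when it finds a global minimizer of the zero-norm on random separable data. In fixed dimension, and for a wide class of distributions, it does so with probability tending to one if and only if $yf'(y)\to0$ as $y\to\infty$. Thus the exponential and negative-power formulations succeed, whereas the logarithmic and fractional-power formulations are inconsistent however they are tuned. For $m$ Gaussian points with $k$ relevant features out of $n$, the successful formulations reach prediction error $O(k\log(en/k)/m)$ after $O(\log\log m)$ linear programs. With suitable parameters, one more linear program solves the zero-norm problem exactly, at a sample size that is optimal up to logarithmic factors.

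**Keywords** Zero-norm · Concave optimization · Frank-Wolfe algorithm · Feature selection · Random polyhedra

## 1 Introduction

Given labelled points $a_1,\dots,a_m\in R^n$, we look for a hyperplane through the origin that separates the two classes and uses as few features as possible. If $z_i$ denotes $a_i$ multiplied by its label $\pm1$, the problem reads

$$\min_{x\in P}\ \|x\|_0,\qquad P=\{x\in R^n: z_i^Tx\ge1,\ i=1,\dots,m\}.\tag{1}$$

Problem (1) is NP-hard [1]. The concave approach replaces it by

$$\min_{x\in P}\ F(x)=\sum_{j=1}^n f(|x_j|),\tag{2}$$

which becomes smooth once variables $y_j\ge|x_j|$ are introduced. Here $f$ is a *penalty*, that is, a concave, continuously differentiable function on $[0,\infty)$ with $f'>0$. Besides $f(y)=y$, four choices are in use, with $\alpha,\epsilon>0$:

$$f(y)=1-e^{-\alpha y},\tag{3}$$
$$f(y)=\ln(y+\epsilon),\tag{4}$$
$$f(y)=(y+\epsilon)^q,\qquad 0<q<1,\tag{5}$$
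$$f(y)=-(y+\epsilon)^{-p},\qquad p\ge1.\tag{6}$$

Penalty (3) is due to Mangasarian [11] and was tested in [2]. Penalty (4) was proposed in [17] and underlies reweighted $\ell_1$ minimization [3]. Penalties (5) and (6) are Formulations 1 and 2 of Rinaldi, Schoen and Sciandrone [15]. Two facts are known for all four:

- for parameter values that depend on the instance, some global solution of (2) solves (1) [11, 15];
- the Frank-Wolfe algorithm with unitary stepsize reaches a stationary point of (2) in finitely many steps [11].

These facts say nothing about the sparsity of the point actually computed, and they do not distinguish between the penalties. Yet on the ten random instances of [15], formulation (6) reached the certified optimum seven times, and (4) and (5) twice. The generalization ability of the resulting classifier was left open there.

Guarantees for reweighted $\ell_1$ methods are available when a loss is added to the penalty [7, 18], including the hinge loss [19]. They rely on curvature of the loss at a finite target vector, which is absent in (1). For the constraints of (1), the known error rates concern $f(y)=y$. With high-dimensional Gaussian data the error is of order $m^{-1/3}$ up to logarithms [5], and no better even when one feature determines the labels [16]. Binary iterative hard thresholding has error $k/m$ up to logarithms, uniformly over $k$-sparse targets [4, 12], and this is optimal up to logarithms [9]. Its output can be thresholded to estimate the support, but it need not be feasible for (1), and its analysis gives no information about (2). To our knowledge, it was not known for any of (3)–(6) whether the Frank-Wolfe algorithm solves (1) on random data.

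In Sect. 2 we describe one step of the algorithm by duality. In Sect. 3 we prove that a penalty solves (1) with probability tending to one exactly when

$$\lim_{y\to\infty}yf'(y)=0.\tag{7}$$

The reason is that the relevant components of an iterate have order $m$ and the others have order one. At a fixed cost, an irrelevant feature can shrink the relevant components by a constant factor, and this saves about $mf'(m)$. Note that (7) is stronger than the condition $f'(y)\to0$, which removes the bias of large coefficients in regression (cf. [6]) and holds for all of (3)–(6). In Sect. 4 we allow $n$ to be much larger than $m$, and we bound the number of linear programs, the prediction error and the sample size needed for exactness. The Appendix contains the Gaussian estimates.

## 2 Results on a single Frank-Wolfe step

Throughout, $\|\cdot\|$ is the Euclidean norm and $x^\star$ is a unit vector with $\xi_i=z_i^Tx^\star>0$ for all $i$. We write

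$$S=\operatorname{supp}x^\star,\qquad k=|S|,\qquad \mu=\min_{l\in S}|x^\star_l|,\qquad g_i=z_i-\xi_ix^\star .$$

We decompose any $x$ as $x=\rho x^\star+h$ with $h\perp x^\star$, and set

$$\delta(x)=\frac{1+\|h\|}{\rho}\ \text{ if }\rho>0,\qquad \delta(x)=\infty\ \text{ otherwise.}$$

Thus $z_i^Tx=\rho\xi_i+g_i^Th$, and $\delta(x)$ bounds the angle between $x$ and $x^\star$. For $j\notin S$ we have $h_j=x_j$ and $g_{ij}=z_{ij}$. Moreover,

$$\delta(x)\le\mu/2\quad\Longrightarrow\quad \rho\ge2\ \text{ and }\ \rho|x_l^\star|/2\le|x_l|\le2\rho\ \text{ for all } l\in S.\tag{8}$$

For positive weights $w$ and $J\subseteq\{1,\dots,n\}$, consider the linear program

$$\min\Big\{\sum_j w_j|x_j|:\ x\in P,\ x_j=0\text{ for }j\notin J\Big\}.\tag{9}$$

The two algorithms of [15] can be stated as follows.

**Algorithms FW1 and FW1-RD**

1. Choose $y^0\ge0$, with $y^0>0$ for FW1-RD.
2. For $t=0,1,\dots$, let $x^{t+1}$ solve (9) with $w_j=f'(y_j^t)$, and set $y^{t+1}=|x^{t+1}|$. FW1 takes $J=\{1,\dots,n\}$, and FW1-RD takes $J=\{j:y_j^t>0\}$.

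If $x^t$ already solves the next program, the algorithm stops and we repeat $x^t$ forever. Our results hold however ties are broken. A point $x$ is *stationary* for (2) if it solves (9) with $w_j=f'(|x_j|)$ and $J=\{1,\dots,n\}$. Every local minimizer of (2) is stationary.

**Proposition 1** *Let $x$ solve (9) with $J\supseteq S$. Let $V$ be the optimal value and $b=\sum_{l\in S}w_l|x_l^\star|$.*

(a) *There is a vector $\lambda$ in the unit simplex, supported on the constraints active at $x$, such that $v=\sum_i\lambda_iz_i$ satisfies $V|v_j|\le w_j$ for $j\in J$, with equality if $x_j\ne0$.*

(b) *$V\min_i\xi_i\le V\lambda^T\xi\le b$.*

(c) *If $\delta(x)\le\mu/2$, then $V\ge\sum_{l\in S}w_l|x_l|\ge\rho b/2$.*

(d) *If $w_j\le1$ for all $j$, then $V\ge\rho b-\sqrt k\,\|h\|$.*

*Proof* The dual of (9) maximizes $\sum_i\pi_i$ subject to $\pi\ge0$ and $|\sum_i\pi_iz_{ij}|\le w_j$ for $j\in J$. Since $V>0$, we can take $\lambda=\pi/V$ with $\pi$ optimal, and (a) follows from complementarity. Then $\lambda^T\xi=v^Tx^\star\le b/V$, which gives (b). Assertion (c) follows from (8), and (d) from $|x_l|\ge\rho|x_l^\star|-|h_l|$. □

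By (a) and (b), a variable vanishes whenever its weight is large compared with $b$. This is a quantitative form of the variable-fixing property in [15, Proposition 8].

## 3 Concave formulations that solve the zero-norm problem

In this section $n$ and $x^\star$ are fixed, $k<n$, and $m\to\infty$. Constants may depend on $x^\star$ and on the distribution.

**Assumption 1** *The points $a_i$ are independent, with a common continuous positive density bounded by $C(1+\|a\|)^{-n-1}$. The label of $a_i$ is $\operatorname{sign}(a_i^Tx^\star)$.*

The features may therefore be dependent and heavy-tailed. Set $u_i=m\xi_i$. On $(0,\infty)\times(x^\star)^\perp$, the density of $(u_i,g_i)$ is

$$\text{at most }\ Cm^{-1}(1+\|g\|)^{-n-1},\qquad\text{and at least }\ c_R/m\ \text{ if }u\le m,\ \|g\|\le R.\tag{10}$$

Call row $i$ *$M$-near* if $u_i\le M(1+\|g_i\|)$. By (10), this has probability at most $CM/m$, for every $M>0$.

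**Lemma 1** *For every $\eta>0$ there is $M\ge1$ such that, for all large $m$, with probability at least $1-\eta$,*

$$\delta(x)\le M/m\ \text{ for all }x\in P,\qquad 1+\|g_i\|\le Mu_i\ \text{ for all }i.\tag{11}$$

*Proof* The second property fails only if some row is $(1/M)$-near, which has probability at most $C/M$.

For the first, fix finitely many balls in $(x^\star)^\perp$ such that, whenever one point is taken from each, their convex hull contains the unit ball. By (10), with probability at least $1-Ce^{-cM}$ each ball contains some $g_i$ with $u_i\le M$. Given $x\in P$, one of these rows has $g_i^Th\le-\|h\|$. Its constraint gives $1+\|h\|\le\rho u_i/m$, so $\delta(x)\le M/m$. □

When $\delta\le\mu/2$ on $P$, (8) shows that the solutions of (1) are precisely the feasible points with support $S$. The next lemma provides instances on which one irrelevant feature helps in all the near constraints.

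**Lemma 2** *Fix $j\notin S$ and $\Gamma\ge1$. There is $c>0$ such that, for all large $m$, the following hold together with probability at least $c$:*

(a) *$\delta(x)\le\mu/2$ for all $x\in P$;*

(b) *every $256$-near row has $1\le u_i\le2$ and $\Gamma\le g_{ij}\le\frac{33}{32}\Gamma$;*

(c) *every $x\in P$ satisfies $1+\|h-x_je_j\|\le2\rho/m+\frac{33}{32}\Gamma|x_j|$.*

*Proof* Let $U$ be the orthogonal complement of $x^\star$ and the coordinate vector $e_j$. Choose disjoint balls $B_1,\dots,B_r$ in $U$ as in the preceding proof. If $U=\{0\}$, take $r=1$ and $B_1=U$.

Consider the event that exactly $r$ rows are $256$-near, that they satisfy the bounds in (b), and that their projections on $U$ lie one in each ball. By (10), its probability is at least

$$m(m-1)\cdots(m-r+1)\,(c'/m)^r(1-C/m)^m.$$

For large $m$ this exceeds a constant $2c>0$. Intersect the event with that of Lemma 1 for $\eta=c$. Then (a) and (b) hold. To obtain (c), use the near row whose projection has inner product at most $-\|h-x_je_j\|$ with $h-x_je_j\in U$. □

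We can now characterize the penalties that succeed.

**Theorem 1** *Let $f$ be a penalty and let Assumption 1 hold.*

(i) *If (7) holds, then with probability tending to one every stationary point of (2) solves (1). So does every iterate $x^t$, $t\ge2$, of FW1 and of FW1-RD, from every starting point.*

(ii) *If (7) fails, there is $c>0$ such that, for infinitely many $m$, with probability at least $c$ no stationary point of (2) solves (1). Nor does any iterate of either algorithm started with $\|y^0\|_\infty\le m$.*

(iii) *If $yf'(y)\to\infty$, then with probability tending to one every stationary point of (2) has $\|x\|_0=n$.*

*Proof* (i) Fix $\eta$, assume (11), and let $m\ge2M/\mu$. All feasible points have support containing $S$, so Proposition 1 applies at every step of both algorithms.

For any solution of (9) with $J\supseteq S$, parts (b) and (c) of that proposition give $\lambda^Tu\le2m/\rho$. By (11), $\rho\ge m/M$ and $u_i\ge1/M$. Hence

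$$\rho\le2Mm,\qquad \|h\|\le2M^2,\qquad V\le Mmb,\qquad |v_j|\le M\lambda^Tu\le2M^2\quad(j\notin S).\tag{12}$$

Now let the weights be generated by such a solution. Then $w_j\ge f'(2M^2)$ for $j\notin S$, and $b\le\sqrt k\,f'(\mu m/(2M))$ by (8). Applying (12) to the new program, we get

$$V|v_j|\le2M^3\sqrt k\;m\,f'\big(\mu m/(2M)\big)\qquad(j\notin S).$$

By (7), the right-hand side is smaller than $f'(2M^2)$ for large $m$. Proposition 1(a) then forces $x_j=0$ for all $j\notin S$. This covers the iterates with $t\ge2$ and the stationary points. Since $\eta$ is arbitrary, (i) follows.

(ii) There is $c_0>0$ with $yf'(y)\ge5c_0$ along a sequence $y\to\infty$. Taking $m=\lfloor y/4\rfloor$, we have $mf'(4m)\ge c_0$ for infinitely many $m$. Work on the event of Lemma 2 with $\Gamma>4f'(0)/c_0$.

On this event all $u_i\ge1$. Every solution of (9) with $J\supseteq S$ therefore has $\rho b/2\le V\le mb$. So $\rho\le2m$, and $|x_l|\le4m$ on $S$. By induction, it suffices to prove that $x_j\ne0$ whenever $x$ solves (9) with $J\supseteq S\cup\{j\}$ and weights $f'(y_l)$ such that $y_l\le4m$ on $S$.

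Suppose $x_j=0$. Lemma 2(c) gives $\rho\ge m(1+\|h\|)/2$. A row that is not $256$-near then satisfies

$$z_i^Tx\ge128(1+\|h\|)(1+\|g_i\|)-\|g_i\|\|h\|>1 .$$

Thus $\lambda$ is supported on near rows, and $v_j\ge\Gamma$. Since $\|x^\star\|_1\ge1$, we also have $V\ge\rho b/2\ge mf'(4m)/4\ge c_0/4$. Hence $Vv_j>f'(0)\ge w_j$, contradicting Proposition 1(a).

(iii) Assume (11) again and let $x$ be stationary. By (8), $V\ge\inf\{yf'(y):y\ge\mu m/(2M)\}$, which tends to infinity. Hence

$$\Big\|\sum_i\lambda_ig_i\Big\|\le\|v\|\le\sqrt n\,f'(0)/V\le\tau_m$$

for a deterministic sequence $\tau_m\to0$. By $\rho\ge m/M$ and (12), every active row is $2M^3$-near.

Almost surely, a point with a zero component has at most $n-1$ active rows, because $n$ generic affine equations in $n-1$ unknowns are inconsistent. So if $\|x\|_0<n$, there are $r\le n-1$ rows, all $2M^3$-near, whose vectors $g_i$ have convex hull within distance $\tau_m$ of the origin. By (10), the expected number of such $r$-tuples is at most

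$$C_M\int\mathbf 1\{\operatorname{dist}(0,\operatorname{conv}(g_1,\dots,g_r))\le\tau_m\}\prod_{i=1}^r(1+\|g_i\|)^{-n}\,dg_1\cdots dg_r .$$

The $g_i$ range over a space of dimension $n-1$. The product is therefore integrable, and the $g_i$ are linearly independent almost everywhere. The integral tends to zero by dominated convergence. □

Part (i) applies to (3) and (6), part (ii) to (4), and part (iii) to (5) and the $\ell_1$ norm. There is no conflict with the equivalence results of [15], where the parameters are chosen after the instance. One might hope that such a choice also rescues the algorithm for (4) and (5). It does not.

**Theorem 2** *Under Assumption 1 there is $c>0$ such that, for all large $m$, the following holds with probability at least $c$. Run FW1 or FW1-RD from any $y^0$ with $\max_ly_l^0\le(m/8)\min_ly^0_l$, using at each iteration any penalty for which $yf'(y)$ is nondecreasing. Then no iterate solves (1).*

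This class of penalties contains (4) and (5) for all values of $\epsilon$ and $q$. The penalties and the starting point may depend on the data.

*Proof* Work on the event of Lemma 2 with $\Gamma=1$. The point $x'=(m/256)x^\star+e_j$ is feasible. Indeed, near rows have $g_{ij}\ge1$, and the other rows have $u_i/256>1+\|g_i\|$. By Lemma 2(c), every $x\in P$ satisfies

$$1-|x_j|\le1/32+2\rho/m.\tag{13}$$

We show by induction that every program solved has $J\supseteq S\cup\{j\}$ and $w_j\le mb/8$. This holds at the first step, because $f'(y)/f'(\bar y)\le\bar y/y$ for $0<y\le\bar y$, and all weights are equal if $y^0=0$.

Suppose it holds at some step, with solution $x$. Comparing $x$ with $x'$ gives

$$\rho b/2+w_j|x_j|\le mb/256+w_j.$$

By (13),

$$\frac\rho2\le\frac m{256}+\frac m8\Big(\frac1{32}+\frac{2\rho}m\Big).$$

So $\rho\le m/32$, and (13) yields $|x_j|\ge1/2$. By (8), the weights of the next step satisfy

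$$w_j\le f'(1/2)\le4\rho f'(2\rho)\le mb/8 .$$

The induction is complete, and the support of every iterate contains $S\cup\{j\}$. □

## 4 The Frank-Wolfe algorithm with many features

We now give bounds that are explicit in $m$, $n$ and $k$. Define

$$\kappa(s)=\begin{cases}s\log(en/s),&0<s\le n,\\ n,&s>n,\end{cases}\qquad D(x)=\min_{T\subseteq\{1,\dots,n\}}\Big\{|T|+\Big(\sum_{j\notin T}|x_j|\Big)^2\Big\}.$$

The function $\kappa$ is nondecreasing and $\kappa(s)/s$ is nonincreasing. Also $D(x)\le\min\{\|x\|_0,\|x\|_1^2\}$. Fix a sparsity bound $K$ with $k\le K\le n$. We first isolate two deterministic properties of $P$.

**Assumption 2** *There is $C_0\ge1$ such that, for every $s\ge K$:*

(A) *if $x\in P$, $D(x)\le s$ and $C_0\kappa(s)\le m$, then $\delta(x)\le C_0\kappa(s)/m$;*

(B) *if $\lambda$ lies in the unit simplex and $|\sum_i\lambda_iz_{ij}|\le1/\sqrt s$ for all $j\notin S$, then $\lambda^T\xi\ge\kappa(s)/(C_0m)$.*

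These are sharpened counterparts of the tessellation and margin bounds used in [5] for the $\ell_1$ norm.

By the *Gaussian model* we mean that the $a_i$ are independent $N(0,I_n)$ vectors with labels $\operatorname{sign}(a_i^Tx^\star)$, and that $k\le n/2$. In this model $C$ and $c$ denote absolute constants, and $x$ misclassifies a new point with probability at most $\delta(x)/\pi$. The following result is proved in the Appendix.

**Proposition 2** *In the Gaussian model, Assumption 2 holds with an absolute constant $C_0$, with probability at least $1-Ce^{-c\kappa(K)}$.*

We use the penalty

$$f(y)=\psi(\sqrt K\,y),\qquad \psi(\tau)=1-(1+\tau/p)^{-p},\qquad 1\le p\le\infty.\tag{14}$$

For finite $p$ this is (6) with $\epsilon=p/\sqrt K$, up to a positive factor and an additive constant. For $p=\infty$ it is (3) with $\alpha=\sqrt K$. Let $\omega=\psi'$, and normalize the weights as $w_j=\omega(\sqrt K\,y_j)\le1$. We have

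$$\omega(1)\ge\tfrac14,\qquad \tau\omega(\tau)\le1,\qquad \psi(\tau)\ge\tfrac12\min\{\tau,1\},\qquad \psi(\tau)-\tau\omega(\tau)\le\min\{\tau^2,1\}.\tag{15}$$

The first inequality is a direct computation. The others follow from concavity, $\psi\le1$, $\psi(1)\ge1/2$ and $|\omega'|\le2$.

**Theorem 3** *Let Assumption 2 hold, and apply FW1 to (14) with $y^0=0$. There is $C_2$, depending only on $C_0$, such that if $m\ge C_2\kappa(K)$, then*

$$\delta(x^t)\le C_2\,\frac{K\log(en/K)}m\qquad\text{for all }\ t\ge2+\log_{3/2}\log_2m .$$

*Proof* Let $V_t$ and $b_t$ be the quantities of Proposition 1 for the program that produces $x^t$. Set

$$r_t=V_t/\sqrt K,\qquad H_t=\sum_j\min\{K(y_j^t)^2,1\},\qquad C_1=17C_0^2,\qquad A=(1+4C_1^2)^{1/2}.$$

If $r_t\ge1$, Proposition 1(a) allows us to apply (B) with $s=V_t^2$. With Proposition 1(b) and $b_t\le\sqrt K$, this gives

$$\kappa(V_t^2)/m\le C_0b_t/V_t\le C_0/r_t.\tag{16}$$

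We claim that

$$H_{t-1}\le A^2K,\ \ r_t\ge A\quad\Longrightarrow\quad H_t\le A^2K,\ \ b_{t+1}\le17C_0\sqrt K\,\kappa(V_t^2)/m.\tag{17}$$

Let $T=\{j:\sqrt K\,y_j^{t-1}\ge1\}$, so that $|T|\le A^2K\le V_t^2$. Outside $T$ the weights are at least $1/4$. Hence $D(x^t)\le17V_t^2$. By (16), $C_0\kappa(17V_t^2)\le C_1m/r_t\le m$, and (A) gives

$$\delta(x^t)\le17C_0\kappa(V_t^2)/m\le C_1b_t/V_t.\tag{18}$$

Write $x^t=\rho x^\star+h$. Proposition 1(d) and (18) yield

$$V_t\ge\rho b_t(1-C_1/r_t)\ge\rho b_t/2.$$

Using (18) again, we find $1+\|h\|=\rho\,\delta(x^t)\le2C_1$. Therefore $H_t\le k+K\|h\|^2\le A^2K$. By (15), the new weights satisfy $w_l|x^t_l|\le1/\sqrt K$, so

$$\rho b_{t+1}\le\sum_{l\in S}w_l(|x^t_l|+|h_l|)\le\sqrt K(1+\|h\|).$$

Thus $b_{t+1}\le\sqrt K\,\delta(x^t)$, and (17) follows from (18).

Let $t_0\le\infty$ be the first index with $r_{t_0}<A$. Since $H_0=0$, the conclusions of (17) hold for all $1\le t<t_0$. If $t+1<t_0$, then (16) and (17) give

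$$r_{t+1}\,\kappa(V_{t+1}^2)\le C_1\kappa(V_t^2).$$

As $r_{t+1}>C_1$, this forces $V_{t+1}<V_t$. Hence $\kappa(V_t^2)\le(r_t/r_{t+1})^2\kappa(V_{t+1}^2)$, and we obtain

$$r_{t+1}/C_1\le(r_t/C_1)^{2/3}.$$

For $t<t_0$ we have $r_t/C_1\ge2$, and (16) gives $r_1/C_1\le m$. It follows that $t_0\le2+\log_{3/2}\log_2m$.

Finally, bound $\psi$ by its tangents at the points $\sqrt K\,y_j^{t_0-1}$. By (15),

$$F(x^{t_0})\le H_{t_0-1}+\sqrt K\,V_{t_0}\le2A^2K .$$

By concavity, $F$ does not increase along the iterates, so this bound holds for all $t\ge t_0$. By (15), at most $4A^2K$ components of $x^t$ then have modulus at least $1/\sqrt K$, and the others have $\ell_1$ norm at most $4A^2\sqrt K$. Thus $D(x^t)\le20A^4K$, and (A) completes the proof. □

Theorem 3 requires no lower bound on $\mu$. With $K=k$, it shows that the concave iterations improve the $m^{-1/3}$ rate of their first iterate, the $\ell_1$ solution, to $k\log(en/k)/m$.

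We turn to exactness. Let $0<\eta\le1/2$ and $L=\log(4mn/\eta)$. In the Gaussian model, a union bound shows that with probability at least $1-\eta$ we have $\min_i\xi_i\ge\eta/(2m)$ and $\max_{i,j}|z_{ij}|\le\sqrt{2L}$. By Proposition 1(a) and (b), every solution of (9) with $J\supseteq S$ then satisfies

$$x_j\ne0\quad\Longrightarrow\quad w_j\le3Lmb/\eta.\tag{19}$$

**Theorem 4** *In the Gaussian model, let $Q=k\kappa(K)L/\eta$ and suppose that*

$$m\ge C\,\frac{K\log(en/K)}{\mu}\;Q^{2/(p+1)}\Big(1+\frac{\log Q}{\sqrt K}\Big).\tag{20}$$

*Apply FW1 to (14) with $y^0=0$. With probability at least $1-\eta-Ce^{-c\kappa(K)}$, every iterate with $t\ge3+\log_{3/2}\log_2m$ has support $S$ and is a global solution of (1).*

*Proof* Assume (19) and Assumption 2. By (A) and (20), every feasible point with at most $k$ nonzero components has $\delta\le\mu/2$, hence support $S$. It is therefore enough to show that $x_j^{t+1}=0$ for all $j\notin S$ whenever $\delta(x^t)\le\bar\delta:=C_2\kappa(K)/m$.

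Write $x^t=\rho x^\star+h$. Set $\tau=\sqrt K\rho\bar\delta\ge\sqrt K$ and $\theta=\mu/\bar\delta-1\ge1$. Since $\|h\|\le\rho\bar\delta$, the next weights satisfy $w_j\ge\omega(\tau)$ outside $S$.

For $l\in S$ write $|x_l^\star|=(1+\theta_l)\bar\delta$, with $\theta_l\ge\theta$. Then $w_l\le\omega(\theta_l\tau)$. The function $s\omega(s)$ decreases for $s\ge1$, so $b\le2k\bar\delta\,\theta\,\omega(\theta\tau)$. If $x_j^{t+1}\ne0$ for some $j\notin S$, then (19) gives

$$\omega(\tau)/\omega(\theta\tau)\le X\theta/2,\qquad X=12C_2Q.\tag{21}$$

Let $p$ be finite. The left-hand side of (21) equals $(1+\sigma)^{p+1}$, where $\sigma=(\theta-1)\tau/(p+\tau)$. Since $\tau\ge1$, Bernoulli's inequality gives $(1+\sigma)^{(p+1)/2}\ge\theta/2$. With $\gamma=2/(p+1)$, (21) thus implies

$$\sigma\le X^\gamma-1\le X^\gamma\min\{1,\gamma\log X\}.$$

Consequently

$$\frac\mu{\bar\delta}-2=\sigma\Big(1+\frac p\tau\Big)\le X^\gamma\Big(1+\frac{2\log X}{\sqrt K}\Big).$$

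For $p=\infty$ the left-hand side of (21) is $e^{(\theta-1)\tau}$, and the same argument gives $\mu/\bar\delta-2\le2\log X/\sqrt K$. In both cases we contradict (20) when $C$ is large. □

Note that $\log Q=O(\log K+\log\log(mn)+\log(1/\eta))$. If $p\ge\log Q$ and $K=k\ge(\log Q)^2$, condition (20) becomes

$$m\ge Ck\log(en/k)/\mu .$$

Apart from the logarithm, this cannot be improved, because with fewer points $S$ is not an optimal support.

**Proposition 3** *In the Gaussian model, $P$ contains a point with fewer than $k$ nonzero components with probability at least $1-Cm\mu/k-Ce^{-ck}$.*

*Proof* We may assume $k\ge3$. Choose $l$ with $|x_l^\star|=\mu$, and let $x'=x^\star-x_l^\star e_l$ and $\xi_i'=z_i^Tx'$. Let $E$ be the space of vectors supported in $S\setminus\{l\}$ and orthogonal to $x'$. It has dimension $k-2$. The projections $g_i'$ of the $z_i$ on $E$ are independent standard Gaussian vectors, independent of $\xi'$.

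If $P$ contains no point $\rho x'+h$ with $\rho\ge0$ and $h\in E$, Farkas' lemma gives a vector $\lambda$ with $\sum_i\lambda_ig_i'=0$ in the set

$$U=\{\lambda\ge0:\|\lambda\|=1,\ \lambda^T\xi'\le0\}.$$

For a standard Gaussian $\gamma\in R^m$ and $\lambda\in U$, we have $\gamma^T\lambda\le\|(\gamma-\xi'/\mu)_+\|$. Moreover $\xi_i'\ge|a_i^Tx'|-2\mu|a_{il}|$, where $|a_i^Tx'|$ has density at most one and is independent of $a_{il}$. Therefore

$$\mathbb E(\gamma_i-\xi_i'/\mu)_+^2\le\mu\,\mathbb E(\gamma_i+2|a_{il}|)_+^3\le C\mu.$$

By Markov's inequality, except with probability $Cm\mu/k$, the set $U$ is empty or has Gaussian width at most $\sqrt{k-2}/4$. In that case (22) below, with $W$ the unit sphere of $E$, excludes such a $\lambda$ except with probability $Ce^{-ck}$. □

The experiments in [15] use FW1-RD with $p=1$ and a very small $\epsilon$. This version needs no knowledge of $k$, and it too is exact with a sample size polylogarithmic in $n$.

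**Theorem 5** *In the Gaussian model, suppose that $m\ge Ck^4L^7/(\mu\eta)^3$. Apply FW1-RD to (6) with $p=1$, $0<\epsilon\le1/m$ and $y^0=(1,\dots,1)$. With probability at least $1-\eta-Ce^{-c\kappa(k)}$, every iterate with $t\ge C\log\log m$ has support $S$ and solves (1).*

*Proof* Assume (19) and Assumption 2 with $K=k$. As before, $S$ is the only optimal support. We use repeatedly that $\kappa(s)\le sL$ for $s\ge1$.

The first iterate minimizes the $\ell_1$ norm, with value $V$, and $D(x^1)\le V^2$. If $V^2\ge k$, the argument for (16) gives $\kappa(V^2)\le C_0m\sqrt k/V$, so $\kappa(V^2)^3\le C_0^2m^2kL$. In this case, and also when $V^2<k$, (A) yields

$$\delta(x^1)\le\delta_1:=2C_0^2(kL/m)^{1/3}.$$

Let $\Lambda=kL/(\mu\eta)$ and $\beta=64C_0L\Lambda$. The assumption on $m$ gives $\delta_1\le1/(4\beta)\le\mu/2$ and $m\ge64\Lambda$.

Suppose $\delta(x^t)\le\delta_t\le\delta_1$. By (8), no variable in $S$ has been eliminated, and the next program has $b\le4k/(\mu\rho^2)$. By (19), $x_j^{t+1}\ne0$ requires $|x_j^t|+\epsilon\ge\rho/(4\sqrt{m\Lambda})$, hence $|x_j^t|\ge\rho/(8\sqrt{m\Lambda})$. At most $64m\Lambda\delta_t^2$ indices outside $S$ have this property. By (A),

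$$\delta(x^{t+1})\le\delta_{t+1}:=\max\{2C_0kL/m,\ 2\beta\delta_t^2\}\le\delta_1 .$$

The number $2\beta\delta_t\le1/2$ is squared at each step until $\delta_t=2C_0kL/m$, which takes $O(\log\log m)$ steps. From then on $64m\Lambda\delta_t^2<1$, and no index outside $S$ survives. □

Finally, the failure of (5) persists in high dimension. For fixed $k$, $q$ and $\epsilon$, all its stationary points use polynomially many features.

**Proposition 4** *Let Assumption 2 hold with $K=k$, and set $R=m/(\sqrt k\log(en))$. Every stationary point $x$ for the penalty (5) with $\epsilon\le1$ satisfies*

$$\max\{\|x\|_0,k\}\ge c\min\big\{n,\ (\epsilon^{2-2q}R^{2q})^{1/(1+2q)}\big\},$$

*where $c>0$ depends only on $C_0$.*

*Proof* Let $s$ be the left-hand side, and fix $B\ge1$ with $B/(1+\log B)>C_0^2$. The claim is clear unless $Bs\le n$ and $C_0s\le R$, so assume both. Then (A) gives $\delta(x)\le C_0\kappa(s)/m$.

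Normalize $f'(0)=1$. If $V^2\ge Bs$, then Proposition 1(d) gives $b\le V\delta(x)$, and (B) yields $\kappa(V^2)\le C_0^2\kappa(s)$. This contradicts $\kappa(Bs)\ge B\kappa(s)/(1+\log B)$. Hence $V^2<Bs$.

On the other hand, $y=\|x\|_\infty\ge\rho/\sqrt k\ge R/(C_0s)\ge\epsilon$, so

$$V\ge yf'(y)\ge\tfrac12\epsilon^{1-q}\big(R/(C_0s)\big)^q.$$

Comparing the two bounds on $V$ proves the claim. □

## 5 Conclusions

Equivalence with the zero-norm holds for all the usual concave formulations, but their behavior under the Frank-Wolfe algorithm is sharply different. On random separable data it is decided by the limit of $yf'(y)$, and the logarithm lies just on the failing side. The exponential and negative-power formulations solve the combinatorial problem with two linear programs in fixed dimension, and with $O(\log\log m)$ linear programs in the high-dimensional Gaussian model. They also generalize at a rate that the $\ell_1$ formulation cannot reach.

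These results agree with the advantage of (6) over (4) and (5) on the random tests of [15]. Those instances are small and include an offset term, however, and our theorems do not account for the poor results obtained there with (3). Three questions remain open: the optimal sample size for $p=1$, the true failure probability of the logarithm (the constant given by the proof of Theorem 2 is very small), and the extension to hyperplanes with an offset and to noisy labels.

## Appendix

For a bounded set $U$, let $\operatorname{gw}(U)=\mathbb E\sup_{u\in U}\gamma^Tu$ be its Gaussian width, where $\gamma$ is a standard Gaussian vector. We use the following known results.

- (Gordon's inequality [8] and Gaussian concentration [10].) If $G$ is a standard Gaussian matrix and $U,W$ are nonempty compact sets of unit vectors, then for $\tau>0$

$$\Pr\Big\{\min_{u\in U}\max_{v\in W}u^TGv\le\operatorname{gw}(W)-\operatorname{gw}(U)-\tau\Big\}\le e^{-\tau^2/2}.\tag{22}$$

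- The set of $r$-sparse unit vectors of $R^d$ has squared width between $cr\log(ed/r)$ and $Cr\log(ed/r)$ [14]. Twice its convex hull contains $\{h:\|h\|\le1,\ \|h\|_1\le\sqrt r\}$ [13].

*Proof of Proposition 2* We may assume that $\kappa(K)$ exceeds any given constant, since otherwise the statement is empty.

It suffices to prove (A) and (B) for a fixed $s$, with failure probability $Ce^{-c\kappa(s)}$. Indeed, we can then take a union bound over $s=K,2K,4K,\dots$, up to the first value that is at least $n$. There are at most $C\kappa(K)$ such values. Other values of $s$ are rounded up in (A) and down in (B), which only doubles $C_0$. For $s\ge n$, the proof of (A) below covers all of $P$.

The $g_i$ are independent standard Gaussian vectors in $(x^\star)^\perp$, independent of $\xi$. We may therefore order the rows so that $\xi_1\le\dots\le\xi_m$. The distribution function of an unordered $\xi_i$ at $\tau\in[0,1]$ lies between $\tau/2$ and $\tau$. Chernoff's bounds give

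$$\Pr\{\xi_i<i/(2m)\}\le e^{-i/6},\qquad \Pr\{\xi_i>4i/m\}\le e^{-i/4},\tag{23}$$

the second for $i\le m/4$.

(A) Let $T=\{h\perp x^\star:\|h\|\le1,\ \|h\|_1\le2\sqrt s\}$, so that $\operatorname{gw}(T)\le C\sqrt{\kappa(s)}$. If $D(x)\le s$, then $\|h\|_1\le\sqrt{2s}\,\|h\|+\sqrt s$, and so $h/(1+\|h\|)\in T$. For $s\ge n$ this inclusion holds for every $x$.

The function $\chi(\tau)=(|\tau|-3\tau)/2$ is decreasing, positively homogeneous and $2$-Lipschitz, and $\mathbb E\chi(g_i^Th)=\|h\|/\sqrt{2\pi}$. Set

$$\Delta=\sup_{h\in T}\Big|\frac1N\sum_{i=1}^N\chi(g_i^Th)-\frac{\|h\|}{\sqrt{2\pi}}\Big|.$$

Symmetrization and contraction [10] give $\mathbb E\Delta\le8\operatorname{gw}(T)/\sqrt N$. Also, $\Delta$ is a $(2/\sqrt N)$-Lipschitz function of $(g_1,\dots,g_N)$.

Choose $N=\lceil C\kappa(s)\rceil$ with $C$ large. The hypothesis $C_0\kappa(s)\le m$ ensures $N\le m/4$ if $C_0$ is large. By Gaussian concentration and (23), we have $\Delta\le1/6$ and $\xi_N\le4N/m$, except with probability $2e^{-cN}$.

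For $x\in P$ and $i\le N$,

$$\chi(g_i^Th)\le\chi(1-\rho\xi_i)\le-1+2\rho_+\xi_N .$$

Averaging over $i$, we obtain

$$\frac{\|h\|}3-\frac{1+\|h\|}6\le-1+\frac{8\rho_+N}m .$$

Hence $\rho>0$ and $\delta(x)\le48N/m$.

(B) Let $G=(z_{ij})_{i\le m,\ j\notin S}$, a standard Gaussian matrix independent of $\xi$. Let $W$ be the set of $r$-sparse unit vectors of $R^{n-k}$, with $r=\min\{\lfloor s\rfloor,n-k\}$. Since $k\le n/2$, we have $\operatorname{gw}(W)\ge c_1\sqrt{\kappa(s)}$. Any $\lambda$ as in (B) satisfies

$$\max_{v\in W}\lambda^TGv\le1.\tag{24}$$

Let $N=\lceil c_2\kappa(s)\rceil$, and let $\mathcal L$ be the set of points of the simplex with $\sum_ii\lambda_i\le N$. Such a point has at least half of its mass on $i\le2N$, so $\|\lambda\|\ge1/(3\sqrt N)$. Consequently

$$\gamma^T\lambda\le\sum_i(\gamma_i-i/N)_+\lambda_i+1\le\|\lambda\|\Big[\Big(\sum_i(\gamma_i-i/N)_+^2\Big)^{1/2}+3\sqrt N\Big].$$

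The inner sum has expectation at most $N\int_0^\infty\mathbb E(\gamma_1-\tau)_+^2\,d\tau\le N$. So $U=\{\lambda/\|\lambda\|:\lambda\in\mathcal L\}$ has width at most $4\sqrt N$.

Choose $c_2$ so small that $c_1\sqrt{\kappa(s)}\ge16\sqrt N$, and apply (22) with $\tau=8\sqrt N$. Except with probability $e^{-32N}$, every $\lambda\in\mathcal L$ satisfies

$$\max_{v\in W}\lambda^TGv\ge4\sqrt N\|\lambda\|>1.$$

Thus (24) implies $\sum_ii\lambda_i>N$. By (23), except with probability $Ce^{-cN}$, we have $\xi_i\ge(i-N/2)/(2m)$ for all $i$. Therefore $\lambda^T\xi\ge N/(4m)$, which proves (B). □
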